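\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage[inline]{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\st}{\mathsf{s}}
\newcommand{\fn}{\mathsf{f}}
\newcommand{\startEv}{\mathsf{startEv}}
\newcommand{\finishEv}{\mathsf{finishEv}}
\newcommand{\chop}{\mathbin{\ast\ast}}
\newcommand{\Trees}{\mathcal{T}}

\title{What Call Identifiers Add to Trace Contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
  The trace contracts of Bubel, Gurov, H\"ahnle and Scaletta label the
  start and the end of each call with an identifier. The labels look
  like bookkeeping, because the nesting of events determines them up
  to renaming. We show that they change both expressiveness and
  decidability. We consider contracts that mention no program data and
  can only pass identifiers, compare them for equality, and quantify
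  over them existentially. For \emph{every} fixed procedure of
  unbounded call depth, checking such contracts is undecidable, even
  without conjunction. At bounded depth, identifiers can be eliminated
  from conjunction-free contracts. With conjunction, the contracts
  define exactly the polynomial-time properties of call trees.
  Finally, we study conjunction-free contracts in which an identifier
  only brackets one call. For programs that count their argument down
  to zero in constant steps, checking these is decidable exactly when
  the number of calls is at most linear.
\end{abstract}


\section{Introduction}

A contract that constrains what happens \emph{during} a procedure call
must be able to refer to the calls made on the way. Bubel, Gurov,
H\"ahnle and Scaletta~\cite{BGHS22} achieve this with a logic of
\emph{trace contracts}. It has the chop operator, least fixed points
with parameters, and events $\startEv(m,e,i)$ and $\finishEv(m,e,i)$.
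Here $m$ is a procedure, $e$ an argument or result, and $i$ a
\emph{call identifier} that is unique to the call.

Identifiers carry no information: calls are well nested, so the order
of events already tells which finish belongs to which start.
Accordingly, a remark in \cite[Sect.~3.1]{BGHS22} treats dropping them
as a choice of abstraction level. We ask what this choice changes:
\begin{enumerate*}[label=(\roman*)]
\item which properties can be stated with identifiers, and
\item for which programs can such properties be checked?
\end{enumerate*}

Both questions need a restricted setting, because integer data in
either the program or the contract make verification undecidable for
familiar reasons. We therefore remove all data from contracts and call
the result \emph{event contracts}. We also \emph{fix} the program, so
that the contract is the only input. For context-free specifications
and context-free trace sets, this problem was solved by
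Hopcroft~\cite{Hopcroft69}: it is decidable precisely when the fixed
set is contained in some $z_1^*\cdots z_k^*$. The running example of
\cite{BGHS22}, a linear recursion, is on the decidable side.

A single identifier variable moves it to the other side. The reason is
that a fixed point can pass an identifier to a place where only
\emph{one} of its two events is visible. There the identifier acts as
a pointer, and the distance to the event it points to acts as a
counter. The harder task is to exploit this in an \emph{arbitrary}
program. A contract without conjunction can guess a path in the call
tree, but nothing forces it to guess a long one. We use two
simulations of counter machines. One runs along paths, the other
across disjoint subtrees, and the Horton--Strahler numbers of the call
trees determine which of them applies.

Our contributions, all about event contracts, are the following:
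\begin{enumerate*}[label=(\arabic*)]
\item Checking conjunction-free contracts is $\Pi^0_1$-complete for
  every procedure of unbounded call depth, whereas at bounded depth
  their identifiers can be eliminated. For loop-free programs this is
  a complete classification (Theorem~\ref{thm:depth}).
\item If identifiers only bracket calls, as in the contract pattern of
  \cite{BGHS22}, the boundary moves. For \emph{countdown programs},
  checking conjunction-free contracts of this kind is decidable iff
  the number of calls is at most linear. The lower bound needs no
  identifiers (Theorem~\ref{thm:scoped}).
\item With conjunction, the contracts capture polynomial time on call
  trees. They are therefore closed under negation, and they are
  strictly stronger than contracts without identifiers
  (Theorem~\ref{thm:ptime}).
\end{enumerate*}

Sect.~\ref{sec:trees} introduces call trees, and Sect.~\ref{sec:logic}
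defines event contracts and determines their expressiveness. The
checking problem is the subject of Sect.~\ref{sec:checking}. We
discuss related work in Sect.~\ref{sec:related} and open questions in
Sect.~\ref{sec:conclusion}. The longer proofs are given in full in the
appendix.


\section{Call Trees of Recursive Procedures}
\label{sec:trees}

We use the deterministic language of \cite{BGHS22}. A program declares
finitely many procedures. Each has one integer parameter and a body
built from assignments to local variables, calls, conditionals, and
loops. Expressions are computable.

\begin{example}\label{ex:running}
  Procedure \texttt{m} is the running example of \cite{BGHS22}, with a
  guard that also stops on negative input. Procedure \texttt{fib} has
  the call structure of the Fibonacci recursion.
\begin{verbatim}
m(k)   { r; if (k > 0) { r = m(k-1); r = r+1 }; return r }
fib(k) { r; t; if (k > 0) { r = fib(k-1); t = fib(k-2) };
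         return r+t+1 }
\end{verbatim}
\end{example}

From a trace we retain only the start and finish events, without their
data. We write them $\st_m(i)$ and $\fn_m(i)$.

\begin{definition}[Tree, Segment, Skeleton]
  A \emph{(call) tree} is a word $\st_m(i)\,t_1\cdots t_r\,\fn_m(i)$,
  where $r\geq0$, the $t_j$ are trees, and no two start events have
  the same identifier. A \emph{segment} is a factor of a tree. Its
  \emph{skeleton} is the word over the letters $\st_m,\fn_m$ obtained
  by erasing identifiers.
\end{definition}

We view calls as nodes in the usual way. The subtrees of a tree are
exactly those factors that are trees. The \emph{height} is the number
of nodes on a longest downward path. The \emph{excess} of a word is
its number of start events minus its number of finish events. A word
is \emph{balanced} if it has excess zero and no prefix has negative
excess. Uniqueness of identifiers gives the \emph{matching property}:
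\begin{quote}
  In a segment, a start event and a later finish event have the same
  identifier iff the word between them is balanced.
\end{quote}
In particular, the skeleton determines a segment up to renaming.

\begin{definition}[Call Depth]
  $\Trees(m)$ is the set of trees produced by the terminating calls
  $m(n)$, $n\in\mathbb{Z}$. Procedure $m$ has \emph{bounded call
  depth} if the heights of these trees are bounded.
\end{definition}

We also need a measure of branching, known as the Horton--Strahler
number~\cite{ELS14}. A \emph{root path} is a non-empty downward path
that begins at the root. Its \emph{side trees} are the subtrees whose
root is not on the path, but has its parent there.

\begin{definition}[Rank]
  The \emph{rank} of a tree is the least $l\geq1$ such that all side
  trees of some root path have rank less than $l$.
\end{definition}

For example, all trees in $\Trees(\mathtt{m})$ have rank $1$, and the
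ranks in $\Trees(\mathtt{fib})$ are unbounded.

\begin{lemma}\label{lem:rank}
  Let $l\geq1$ and $j\geq0$. A tree of rank at least $l+j$ has $2^j$
  pairwise disjoint subtrees of height at least $l$.
\end{lemma}
\begin{proof}
  If a tree has no two disjoint subtrees of rank at least $l$, then
  the roots of all such subtrees lie on one root path, so the tree has
  rank at most $l$. Applying this $j$ times, with decreasing
  thresholds, yields $2^j$ disjoint subtrees of rank at least $l$.
  Rank is at most height, by induction with the path that consists of
  the root alone. \qed
\end{proof}


\section{A Logic of Event Contracts}
\label{sec:logic}

\subsection{Syntax}

We write chop as juxtaposition and present fixed points as equations.
Let $i,j$ range over identifier variables and $X$ over recursion
variables. Formulas are given by
\[
  \Phi ::= \epsilon \mid \st_m(i) \mid \fn_m(i) \mid i\doteq j \mid
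  X(\overline{\imath}) \mid \Phi\vee\Phi \mid \Phi\wedge\Phi \mid
  \Phi\,\Phi \mid \exists i.\Phi\enspace.
\]

\begin{definition}[Event Contract]
  An \emph{event contract}, or \emph{contract} for short, is a formula
  without free identifier variables, together with a finite system
  that has one equation $X(\overline{\imath})=\Phi_X$ for each
  recursion variable. The parameters $\overline{\imath}$ are distinct
  and include the free identifier variables of $\Phi_X$. The
  \emph{width} of a contract is the number of different identifier
  variables in it.
\end{definition}

For $\Phi$ without free identifier variables we abbreviate
\[
  \st_m=\exists i.\st_m(i),\qquad \fn_m=\exists i.\fn_m(i),\qquad
  [\Phi]_m=\exists i.\bigl(\st_m(i)\,\Phi\,\fn_m(i)\bigr)\enspace.
\]
We define $\Phi^*$ by the equation $X=\epsilon\vee\Phi X$, and the
empty disjunction $\bot$ by $X=X$. Finally,
$\top=(\bigvee_m(\st_m\vee\fn_m))^*$.

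\begin{definition}[Anonymous, Scoped]
  A contract is \emph{anonymous} if identifier variables occur only
  inside the abbreviations $\st_m$ and $\fn_m$. It is \emph{scoped} if
  it is conjunction-free and identifier variables occur only through
  the abbreviations $\st_m$, $\fn_m$, and $[\cdot]_m$.
\end{definition}

\begin{example}
  Let $O$ be the iteration of all events of procedures other than $m$.
  Erasing the data from the contract pattern $\mathsf{H}_m$ of
  \cite{BGHS22} leaves the scoped equation
  $X=[O]_m\vee[O\,X\,O]_m$.
\end{example}

\subsection{Semantics}

Under an assignment of identifiers to variables, a formula denotes a
set of segments. An event denotes itself and $\epsilon$ denotes the
empty word. Formula $i\doteq j$ holds of the empty word if the two
values agree, and of nothing otherwise. Juxtaposition is
concatenation, $\vee$ and $\exists$ are unions, and $\wedge$ is
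intersection. Equations receive their least solution. All operators
are continuous, so a segment satisfies a formula iff this has a finite
derivation. Anonymous conjunction-free contracts are thus the same as
context-free grammars for skeletons.

Event contracts are a fragment of the logic of \cite{BGHS22}, under
two conventions that we adopt. First, we allow $\exists i$ inside
fixed points; this is how we read the operator $\#$, which supplies a
fresh identifier there. Second, recursion variables range over sets of
arbitrary finite traces, including those with unmatched events, as the
formula $\Psi_m$ of that paper requires.

Recall that $\lceil P\rceil$ holds of a single state satisfying $P$,
that $\cdot$ concatenates traces, and that $\chop$ joins them at a
common state. We translate $\epsilon$ to
$\Pi=\mu X.(\lceil\mathit{true}\rceil\vee
\lceil\mathit{true}\rceil\cdot X)$, which describes event-free traces.
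We translate $\st_m(i)$ to
$\Pi\chop(\exists e.\startEv(m,e,i))\chop\Pi$, and $\fn_m(i)$
likewise. Equality becomes $\lceil i\doteq j\rceil\chop\Pi$,
juxtaposition becomes $\chop$, and equations become nested least fixed
points.

\begin{proposition}\label{prop:embed}
  The trace of a terminating call satisfies the translation of a
  contract iff its call tree satisfies the contract.
\end{proposition}
\begin{proof}
  In the trace, a start consists of a call marker and a push marker,
  and a finish consists of a return marker and a pop marker. Call a
  factor of the trace \emph{clean} if it begins and ends with a state
  and contains both or neither of the markers of each such pair.
  Translated atoms hold only of clean factors, and the chop of clean
  factors is clean. Every split of the event word of a clean factor is
  realized by a chop into two clean factors. By induction on
  derivations, a factor satisfies a translated formula iff it is clean
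  and its event word satisfies the original. \qed
\end{proof}

\begin{example}\label{ex:double}
  For a program with one procedure we omit the subscript of events.
  Consider the contract $\exists i.(L(i)\,\fn(i))$ with the equations
  \begin{align*}
    S(i) &= \st(i)\,\st \;\vee\; \st\,S(i)\,\st\,\st &
    L(i) &= \st^*\,\st(i) \;\vee\;
            S(i)\,\bigl(\exists i.\,\st(i)\,\tilde L(i)\bigr)\\
    \tilde S(i) &= \fn\,\fn(i) \;\vee\; \fn\,\fn\,\tilde S(i)\,\fn &
    \tilde L(i) &= \fn(i)\,\fn^* \;\vee\;
            \bigl(\exists i.\,L(i)\,\fn(i)\bigr)\,\tilde S(i)\enspace.
  \end{align*}
  It consumes the tree $\st(1)\cdots\st(N)\,\fn(N)\cdots\fn(1)$ from
  both ends. Whenever $L(i)$ is reached, $\fn(i)$ was the last event
  consumed on the right, and the right end is ahead of the left end by
  some number $x$ of events. The left end measures $x$ by advancing to
  $\st(i)$, and then advances by another $2x$ events. Now the ends
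  swap roles. The contract holds iff $N\in\{1,3,7,15,\ldots\}$,
  although it has width $1$ and contains neither conjunction nor
  arithmetic.
\end{example}

\subsection{Expressiveness}

With conjunction, a tree can be inspected repeatedly, and identifiers
become addresses of its positions.

\begin{theorem}[Expressiveness]\label{thm:ptime}
  A set of trees is defined by an event contract iff it consists of
  all trees whose skeleton lies in some polynomial-time language. For
  every $k$, some such set has no contract of width at most $k$.
\end{theorem}

The proof is in Appendix~\ref{app:ptime}. It follows that every
contract has a negation on trees, although the syntax offers neither
negation nor greatest fixed points. Anonymous contracts have width at
most $1$, so they are strictly weaker.


\section{Checking the Contracts of a Fixed Procedure}
\label{sec:checking}

\begin{definition}[Checking Problem]
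  Procedure $m$ \emph{satisfies} a contract if all trees in
  $\Trees(m)$ do. For a fixed program and a fixed $m$, \emph{checking}
  a class of contracts means deciding whether $m$ satisfies a given
  contract of the class.
\end{definition}

By Proposition~\ref{prop:embed}, this is the partial correctness
judgment $\forall n.\,m(n):\Phi$ of \cite{BGHS22}. Checking is always
in $\Pi^0_1$, because a violation is witnessed by a terminating run.

\subsection{Counter Machines}

\begin{definition}[Machine]
  A \emph{machine} $M$ has a finite set $Q$ of states, an initial
  state $q_0$, and a partial map
  $\delta:Q\times\{1,\ldots,6\}\rightharpoonup
  Q\times\{\frac13,\frac12,1,2,3\}$. Whenever
  $\delta(q,r)=(q',\kappa)$, we require $\kappa r$ to be an integer,
  and $M$ has the steps $(q,x)\to(q',\kappa x)$ for all $x\geq1$ with
  $x\equiv r\pmod 6$. It \emph{diverges} if the run from $(q_0,1)$ is
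  infinite, and \emph{halts} otherwise.
\end{definition}

Divergence is $\Pi^0_1$-complete, by Minsky's encoding of two counters
$a,b$ as $x=2^a3^b$ \cite{Minsky67}.

\subsection{Conjunction-free Contracts}

Example~\ref{ex:double} runs a machine that keeps doubling its
counter. Any machine can be run along a root path in this way, and it
limits the length of the path if it halts. A fixed number of nested
copies then covers the side trees.

\begin{lemma}[Path Simulation]\label{lem:path}
  From $M$ and $l\geq1$ one can compute a conjunction-free contract of
  width $1$ with the following properties. If $M$ diverges, all trees
  of rank at most $l$ satisfy it. If $M$ halts, the trees satisfying
  it have bounded height.
\end{lemma}

The nesting cannot be replaced by recursion, because every tree can be
cut into short paths. For large ranks we use a second simulation. It
reads a tree from left to right and spends one subtree on each step of
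the machine.

\begin{lemma}[Subtree Simulation]\label{lem:subtree}
  From $M$ one can compute a conjunction-free contract of width $3$
  with the following properties. If $M$ diverges, all trees satisfy
  it. If $M$ halts, the trees satisfying it have bounded rank.
\end{lemma}

On trees of bounded height, by contrast, identifiers contribute
nothing to conjunction-free contracts.

\begin{lemma}[Elimination]\label{lem:elim}
  From a conjunction-free contract and a number $H$ one can compute an
  anonymous conjunction-free contract that agrees with it on all trees
  of height at most $H$.
\end{lemma}

The three lemmas are proved in
Appendices~\ref{app:path}--\ref{app:elim}.

\begin{theorem}[Call Depth Dichotomy]\label{thm:depth}
  Let $m$ be a procedure of any program.
  \begin{enumerate}[label=(\alph*)]
  \item If $m$ has unbounded call depth, then checking
    conjunction-free event contracts is $\Pi^0_1$-complete. Width $3$
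    suffices, and width $1$ suffices if the ranks in $\Trees(m)$ are
    bounded.
  \item If $m$ has bounded call depth, then every conjunction-free
    event contract can be effectively translated into an anonymous
    conjunction-free one that agrees with it on $\Trees(m)$.
  \item If the program is loop-free, then checking conjunction-free
    event contracts is decidable iff $m$ has bounded call depth.
  \end{enumerate}
\end{theorem}
\begin{proof}
  (a) If the ranks in $\Trees(m)$ are bounded by $l$, map $M$ to the
  contract of Lemma~\ref{lem:path}. Otherwise, map it to the contract
  of Lemma~\ref{lem:subtree}. In both cases $m$ satisfies the contract
  iff $M$ diverges.

  (b) This is Lemma~\ref{lem:elim}.

  (c) Without loops, a node has at most as many children as its
  procedure has call sites. Bounded call depth thus leaves finitely
  many skeletons, and a contract can be evaluated on each of them
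  (Appendix~\ref{app:ptime}). The converse is~(a). \qed
\end{proof}

The hardness proof uses nothing about $\Trees(m)$ except that its
heights are unbounded. It therefore survives any precondition that
leaves the call depth unbounded. The reduction in (a) and the
algorithms in (b) and (c) depend on $m$; we do not claim that they can
be computed from the program text.

\begin{corollary}
  If $m$ has unbounded call depth, then no sound calculus with
  recursively enumerable theorems proves all conjunction-free event
  contracts that $m$ satisfies.
\end{corollary}

\subsection{Scoped Contracts}

Both simulations carry an identifier away from the place where its
call starts, which a scoped contract cannot do. We determine the
effect of this restriction on a class of programs that contains
Example~\ref{ex:running}.

\begin{definition}[Countdown Program]
  In a \emph{countdown program}, each procedure $p$ has a fixed,
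  possibly empty list of call sites $p_1(k-c_1),\ldots,p_r(k-c_r)$,
  where $k$ is its parameter and the $c_j\geq1$ are constants. It
  executes these calls in order if $k>0$, and none otherwise. Apart
  from that, it only assigns to local variables other than $k$ and
  returns a value.

  A procedure is \emph{deep} if it can reach a cycle of the call
  graph. It is \emph{forking} if it lies on a cycle and has at least
  two call sites with a deep callee.
\end{definition}

The positive half of our result does not depend on the program class.

\begin{lemma}[Semilinearity]\label{lem:bounded}
  From a scoped contract and non-empty words $z_1,\ldots,z_k$ one can
  compute a Presburger formula $\varphi$ such that a tree with
  skeleton $z_1^{e_1}\cdots z_k^{e_k}$ satisfies the contract iff
  $\varphi(e_1,\ldots,e_k)$ holds.
\end{lemma}

In particular, no scoped contract agrees with that of
Example~\ref{ex:double} on $\Trees(\mathtt{m})$.

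\begin{theorem}[Linearity Dichotomy]\label{thm:scoped}
  For a procedure $m$ of a countdown program the following are
  equivalent:
  \begin{enumerate}[label=(\roman*)]
  \item no forking procedure is reachable from $m$;
  \item the execution of $m(n)$ makes $O(n)$ calls;
  \item checking scoped contracts is decidable;
  \item checking anonymous conjunction-free contracts is decidable.
  \end{enumerate}
  If they fail, then $m(n)$ makes $\Omega(n^2)$ calls and both
  checking problems are $\Pi^0_1$-complete.
\end{theorem}

The proofs are in Appendices~\ref{app:bounded} and~\ref{app:scoped}.
Table~\ref{tab:summary} combines Theorems~\ref{thm:depth}
and~\ref{thm:scoped}. Procedure \texttt{m} belongs to the middle
column and \texttt{fib} to the right one.

\begin{table}
  \centering
  \caption{Checking event contracts for a fixed procedure of a
    countdown program}
  \label{tab:summary}
  \begin{tabular}{l@{\quad}c@{\quad}c@{\quad}c}
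    \hline
    Number of calls & bounded & unbounded, $O(n)$ & $\Omega(n^2)$\\
    \hline
    anonymous, $\wedge$-free & decidable & decidable &
      $\Pi^0_1$-complete\\
    scoped & decidable & decidable & $\Pi^0_1$-complete\\
    $\wedge$-free & decidable & $\Pi^0_1$-complete &
      $\Pi^0_1$-complete\\
    \hline
  \end{tabular}
\end{table}


\section{Related Work}
\label{sec:related}

Trace contracts were extended to asynchronous calls in \cite{HKS23}.
Gurov \& H\"ahnle~\cite{GH24} study a variant with binary state
predicates in place of events, and prove a calculus complete relative
to an oracle for entailment. Heidler \& H\"ahnle~\cite{HH25} give a
sound, incomplete calculus for that entailment. They note that it is
undecidable because formulas can encode programs. That argument relies
on integer state and does not concern a fixed program.

Hopcroft's theorem~\cite{Hopcroft69} is the model for our dichotomies;
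Hunt \& Rosenkrantz~\cite{HR77} generalize its hardness argument. The
theorem gives neither of our lower bounds. The skeletons of \texttt{m}
lie in $\st^*\fn^*$. Those of \texttt{fib} grow exponentially, so they
contain no infinite context-free language. Within languages
$z_1^*\cdots z_k^*$, context-free grammars~\cite{GS64} and even
multi-head pushdown automata~\cite{EGM12} define only semilinear sets.
Lemma~\ref{lem:bounded} adds scoped contracts to this list, and
Example~\ref{ex:double} shows that one unscoped identifier escapes it.

Conjunction-free contracts are a form of context-free grammar over an
infinite alphabet~\cite{CK98}, here evaluated on well-nested words
with unique identifiers. Visibly pushdown
specifications~\cite{AM04} avoid our constructions, because their
stack moves with the call stack. Anonymous contracts are conjunctive
grammars~\cite{Okhotin01}, which have undecidable problems even over
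one letter~\cite{JO10}; our lower bounds use no conjunction. Verifying
the odd and even steps of a computation separately, as in
Lemma~\ref{lem:path}, goes back to Hartmanis~\cite{Hartmanis67}. Using
a stretch of the input as a second counter is folklore.

Theorem~\ref{thm:ptime} is an application of the Immerman--Vardi
theorem \cite{Immerman86,Vardi82} in its Datalog
form~\cite{Papadimitriou85}. Rounds~\cite{Rounds88} obtains polynomial
time for grammars whose parameters are string positions, and
Neven~\cite{Neven02} uses unique identifiers as pointers to capture
complexity classes on trees.


\section{Conclusion and Future Work}
\label{sec:conclusion}

Call identifiers add no information to a trace, but they let event
contracts address its positions. As a result,
\begin{enumerate*}[label=(\roman*)]
\item these contracts capture polynomial time on call trees, and
\item even without conjunction, checking them is undecidable for each
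  procedure of unbounded call depth.
\end{enumerate*}
For countdown programs, restricting to scoped contracts restores
decidability exactly up to a linear number of calls.

We leave open whether width $1$ suffices in
Theorem~\ref{thm:depth}(a) for all procedures, and whether a single
reduction works for all of them. We also do not know the boundary for
scoped contracts beyond countdown programs.


\appendix

\section{Proofs}

\subsection{Expressiveness (Theorem~\ref{thm:ptime})}
\label{app:ptime}

\paragraph{Evaluation.}
Consider a contract of width $k$ and a tree of length $n$. In a
derivation, we may replace all identifiers that are absent from the
tree by one that is present, because formulas contain no
disequalities. So only $O(n^{k+2})$ triples of a subformula, a factor,
and an assignment matter. We compute the true triples by applying the
semantic clauses until nothing changes. This takes time $O(n^{c})$ on
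a Turing machine, where $c\geq1$ depends only on~$k$. Contracts are
invariant under renaming, so the answer depends only on the skeleton.

\paragraph{Width.}
Encode a binary word as a tree whose root has one child per bit: a
leaf for $0$ and a node with a single leaf child for $1$. The encoding
takes linear time. By the time hierarchy theorem, some polynomial-time
language is not decidable in time $O(n^c)$. Its set of encodings has
no contract of width at most~$k$.

\paragraph{Definability.}
View a non-empty word as the set of its positions, with predicates
$\mathit{succ}$, $\mathit{first}$, $\mathit{last}$, and one for each
letter. Every polynomial-time language is defined on these structures
by a Datalog program that negates only input predicates and equality
(\cite{Papadimitriou85}; see \cite[Sect.~17.4]{AHV95}). These
negations can be removed, using the other letters and the transitive
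closure of $\mathit{succ}$. Using equality, we also make the variables
in each rule head distinct.

A position in a tree is determined by an identifier and a
\emph{kind}, start or finish. For each derived predicate $R$ and each
tuple $\pi$ of kinds we introduce a recursion variable $R_\pi$. Take a
rule and a choice of kinds for its variables. Let $E(x)$ be
$\bigvee_m\st_m(x)$ or $\bigvee_m\fn_m(x)$, according to the kind of
$x$. Translate the atoms of the body as follows:
\[
  \mathit{succ}(x,y)\mapsto\top\,E(x)\,E(y)\,\top,\qquad
  \mathit{first}(x)\mapsto E(x)\,\top,\qquad
  \mathit{last}(x)\mapsto\top\,E(x)\enspace.
\]
The letter predicate for $\st_m$ becomes $\top\,\st_m(x)\,\top$, the
one for $\fn_m$ is analogous, and $x=y$ becomes $(x\doteq y)\,\top$.
Each of these three becomes $\bot$ instead if the kinds do not fit. A
derived atom becomes the recursion variable for the chosen kinds.

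Conjoin the translated atoms and the formulas $\top\,E(x)\,\top$ for
all variables $x$ of the rule. Quantify the variables that are not in
the head, and add the result as a disjunct to the equation of the
head. The variables $R_\pi$ occur only below $\vee$, $\wedge$, and
$\exists$, so they are always evaluated on the whole tree. There the
equations coincide with the Datalog rules, and the goal predicate is
the required contract. \qed

\subsection{Path Simulation (Lemma~\ref{lem:path})}
\label{app:path}

Let $x_0=1,x_1,\ldots$ be the counter values in the run of $M$. Put
$n_j=x_0+\cdots+x_j$ and $N_M=\sup_j(n_j+3x_j)$. Then $N_M$ is finite
iff $M$ halts. We prove the following.

\paragraph{Claim.}
Let $G$ be a conjunction-free contract of width at most $1$ that holds
only of trees. From $G$ and $M$ one can compute a conjunction-free
contract $G'$ of width~$1$ that holds of a segment iff it is a tree
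with a root path $v_0,\ldots,v_N$ such that $N\leq N_M$ and all side
trees satisfy $G$.

\medskip
The lemma follows with $G_0=\bot$ and $G_{l+1}=G_l'$. If $M$ diverges,
then by induction $G_l$ holds of all trees of rank at most $l$. If $M$
halts, it holds only of trees of height at most $l(N_M+1)$.

\paragraph{Construction.}
We use the formulas
\[
  D(i)=\bigvee_m\st_m(i)\,G^*,\qquad U(i)=\bigvee_m G^*\,\fn_m(i),
\]
and write $D$ for $\exists i.D(i)$, $U$ for $\exists i.U(i)$, and
$D^{\leq3}$ for $\epsilon\vee D\vee D^2\vee D^3$. For each state $q$
and each instruction $\delta(q,r)=(q',\kappa)$ we take the equations
\begin{align*}
  S_{q,r}(i) &= D^{r-1}\,D(i)\,D^{\kappa r-1}
     \;\vee\; D^6\,S_{q,r}(i)\,D^{6\kappa}\\
  E(i) &= D(i)\,D^{\leq3}\;\vee\; D\,E(i)\,D^{\leq3}\\
  L_q(i) &= E(i)\,U^*\;\vee \bigvee_{\delta(q,r)=(q',\kappa)}
     S_{q,r}(i)\,\bigl(\exists i.\,D(i)\,\tilde L_{q'}(i)\bigr)\enspace.
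\end{align*}
We also take their mirror images. These are obtained by reversing all
juxtapositions, exchanging $D$ with $U$, and exchanging $S,E,L$ with
$\tilde S,\tilde E,\tilde L$, as in Example~\ref{ex:double}. The
contract is
\[
  G'=\exists i.\Bigl(D(i)\,
  \bigl(\epsilon\vee\exists i.(L_{q_0}(i)\,U(i))\bigr)\,U(i)\Bigr)
  \enspace.
\]

\paragraph{Derivations select root paths.}
A derivation of $G'$ cuts the segment into a sequence of $D$-blocks
followed by a sequence of $U$-blocks. The first and last event have
the same identifier, so the segment is a tree. A $D$-block has excess
$1$ and a $U$-block has excess $-1$, so there are equally many of
each. Write the blocks as
\[
  D_0\,D_1\cdots D_N\,U_N\cdots U_1\,U_0\enspace.
\]
The word between the first event of $D_d$ and the last event of $U_d$
is balanced. Hence these two events belong to one node $v_d$, with
identifier $i_d$, say. The nodes $v_0,\ldots,v_N$ form a root path,
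whose side trees are the trees matched by $G$. Conversely, every root
path whose side trees satisfy $G$ gives such a cutting.

It remains to determine for which $N$ this block sequence is
derivable, where $D(i)$ matches $D_d$, and $U(i)$ matches $U_d$, iff
$i=i_d$. Note that the $i_d$ are distinct.

\paragraph{Derivations follow the run.}
For $x\geq1$, formula $E(i)$ derives the sequences
$D^{x-1}D(i)D^y$ with $0\leq y\leq3x$. Formula $S_{q,r}(i)$ derives
the sequences $D^{x-1}D(i)D^{\kappa x-1}$ with $x\equiv r\pmod 6$.
They derive nothing else. Put
\[
  w[p,p']=D_{p+1}\cdots D_N\,U_N\cdots U_{p'+1}\enspace.
\]
Let $0\leq p<p'\leq N$. In a derivation of $w[p,p']$ from
$L_q(i_{p'})$, the block matched by $D(i)$ in $E$ or $S_{q,r}$ must be
$D_{p'}$, which forces $x=p'-p$. Such a derivation therefore exists
iff
\begin{itemize}
\item $N\leq p'+3x$, or
\item $M$ has a step $(q,x)\to(q',x')$ with $p'+x'\leq N$, and
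  $\tilde L_{q'}(i_{p'+x'})$ derives $w[p'+x',p']$.
\end{itemize}
The mirror statement holds for $\tilde L_q(i_{p'})$ and $w[p',p]$.

Formula $G'$ accepts $N=0$. For $N\geq1$ it asks that $L_{q_0}(i_1)$
derive $w[0,1]$, so the initial value is $x=1$. After $j$ steps we
have $p'=n_j$ and $x=x_j$. Thus $N\geq1$ is accepted iff
$n_j\leq N\leq n_j+3x_j$ for some $j$. Since $n_0=1$ and
$n_{j+1}\leq n_j+3x_j$, this is equivalent to $N\leq N_M$. \qed

\subsection{Subtree Simulation (Lemma~\ref{lem:subtree})}
\label{app:subtree}

\paragraph{Automata.}
We use nondeterministic automata with one counter over $\mathbb{N}$
and one register for an identifier. A reading transition consumes an
event with a given skeleton letter. It ignores the identifier, stores
it, or checks that it equals the register. The other transitions
increment the counter, decrement it, or test it for zero. A run starts
in the initial state with counter zero and an arbitrary register
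value. It accepts in a designated final state with counter zero.

The usual triple construction (cf.~\cite{CK98}) turns such an
automaton into a conjunction-free contract of width $3$. For a reading
transition with letter $a$, take $a\,(i\doteq j)$, or $a(j)$, or
$a(i)\,(i\doteq j)$, according to whether it ignores, stores, or
checks. Let $\Delta_{p,q}(i,j)$ be the disjunction of these formulas
over the reading transitions from $p$ to $q$, with the further
disjunct $i\doteq j$ if $p=q$. Define
\begin{align*}
  X_{p,q}(i,j) &= \Delta_{p,q}(i,j)
    \vee\bigvee_{r}\exists k.\bigl(X_{p,r}(i,k)\,X_{r,q}(k,j)\bigr)
    \vee\bigvee_{\substack{p\xrightarrow{+1}p'\\ q'\xrightarrow{-1}q}}
      X_{p',q'}(i,j)\\
  Z_{p,q}(i,j) &= X_{p,q}(i,j)\vee
    \bigvee_{p'\xrightarrow{=0}q'}
    \exists k.\bigl(X_{p,p'}(i,k)\,Z_{q',q}(k,j)\bigr)\enspace.
\end{align*}
Here $X_{p,q}(i,j)$ describes the runs without zero tests from state
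$p$, register $i$, counter $0$ to state $q$, register $j$,
counter~$0$. Indeed, such a run is empty, is one reading transition,
splits into two shorter such runs, or is a shorter one lifted by an
initial increment and a final decrement. Variable $Z$ joins these runs
by zero tests. The contract is $\exists i.\exists j.Z_{p,q}(i,j)$ for
the initial state $p$ and the final state $q$.

\paragraph{Operations.}
Our automaton represents a configuration $(q,x)$ of $M$ by keeping $q$
in its control and $6x$ in its counter. It first sets up $(q_0,1)$,
and it has two operations.

\emph{Skip} reads a start event and stores its identifier. It reads
further events and ends with a finish event whose identifier it
checks. It subtracts $6$ for each start event and adds $6$ for each
finish event. By the matching property, a completed Skip has read
exactly one subtree. At nesting depth $d$ inside this subtree the
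counter is $6(x-d)$. So Skip can read a subtree iff its height is at
most $x$, and it leaves the configuration unchanged.

\emph{Step} works like Skip, but it also tracks $d$ modulo $6$, and at
one moment of its choice it performs a zero test. At that moment
$d=x$, so the residue $r$ of $x$ is known. The operation blocks unless
$\delta(q,r)=(q',\kappa)$ is defined. It then switches to $q'$ and
uses the weight $6\kappa$ in place of $6$ for the rest of the subtree.
From then on the counter is $6\kappa(x-d)$, and it ends at $6\kappa x$.
So Step can read a subtree iff its height is exactly $x$ and $(q,x)$
has a successor, and it moves to that successor.

The automaton reads its input as $g_0\,t_1\,g_1\cdots t_h\,g_h$ for
some $h\geq0$, then empties the counter and accepts. Each $t_j$ is
read by Step. Each \emph{gap} $g_j$ is read according to the pattern
\[
  (\text{finish event}\mid\text{Skip})^*\;
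  (\text{start event}\mid\text{Skip})^*\enspace,
\]
where the single events leave the counter unchanged.

\paragraph{Gaps.}
We claim that a segment can be read as a gap in configuration $(q,x)$
iff it contains no complete subtree of height greater than $x$.

Suppose it contains none, and skip its maximal complete subtrees.
Among the remaining events, no start is directly followed by a finish,
since the two would delimit a larger subtree. So the pattern applies.

Conversely, suppose the segment is read as a gap. A start event that
is read singly is followed only by start events and complete subtrees,
so its finish event is not in the gap. Every complete subtree in the
gap therefore begins inside a skipped one and has height at most $x$.

\paragraph{If $M$ diverges.}
In configuration $(q,x)$, look for the leftmost complete subtree of
height exactly $x$ in the unread input. Every higher subtree contains
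one of height~$x$. Hence the input before the leftmost one, or all of
the input if there is none, can be read as a gap. In the first case we
apply Step and repeat. Every tree is accepted.

\paragraph{If $M$ halts.}
Suppose $M$ makes $T$ steps and its counter values are at most $K$. An
accepting run cuts a tree into pieces at $2h\leq2T$ boundaries. No
piece contains a complete subtree of height greater than $K$. So every
such subtree crosses a boundary, and disjoint subtrees cross different
boundaries. The tree thus has at most $2T$ pairwise disjoint subtrees
of height at least $K+1$. By Lemma~\ref{lem:rank} and $2^{2T}>2T$, its
rank is at most $K+2T$. \qed

\subsection{Elimination (Lemma~\ref{lem:elim})}
\label{app:elim}

A \emph{shape} is a derivation of the contract in which no values have
been assigned to variables. Formally, it is a finite ordered tree
labeled with subformulas, with the formula of the contract at the
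root. A disjunction has one of its disjuncts as its child. A
juxtaposition has its two parts as children, a quantified formula has
its body, and $X(\overline{\imath})$ has $\Phi_X$. The other formulas
are leaves. The event leaves, from left to right, spell a word $w$ of
skeleton letters.

A \emph{slot} is a node together with a variable that is free there.
We link slots that must receive equal values. At a node
$X(\overline{\imath})$ we link each actual parameter with the
corresponding formal parameter at the child, if that is free. At other
inner nodes we link equal variables of parent and child. At a leaf
$i\doteq j$ we link $i$ with $j$.

Call a shape \emph{good} if $w$ is the skeleton of a tree of height at
most $H$, and any two distinct event leaves with connected slots are
the start and finish of one call in $w$. A tree of height at most $H$
satisfies the contract iff some good shape spells its skeleton.
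Indeed, the shape of a derivation is good because identifiers are
unique. Conversely, given a good shape, assign to each connected
component the identifier of its event leaves, or any identifier if it
has none. This gives a derivation.

Connectedness of slots is definable in monadic second-order logic on
shapes. The skeletons of trees of height at most $H$ form a regular
language. In such a skeleton, two positions belong to one call iff the
factor they delimit is again in this language. These conditions are
therefore definable on the sequence of event leaves as well. By the
theorem that definable sets of finite trees are effectively
regular~\cite{TW68}, the good shapes form a regular tree language. The
words they spell thus form an effectively context-free language, and a
grammar for it is the required contract. \qed

\subsection{Semilinearity (Lemma~\ref{lem:bounded})}
\label{app:bounded}

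We use three classical facts, all of them effective. Context-free
languages have semilinear Parikh images, and every semilinear set is
the Parikh image of a regular language~\cite{Parikh66}. For
context-free $W$ and words $y_j$, the set of exponents with
$y_1^{e_1}\cdots y_h^{e_h}\in W$ is semilinear~\cite{GS64}. The
semilinear sets are the Presburger-definable sets~\cite{GS66}.

By the matching property, a scoped contract is a context-free grammar
for skeletons in which some nonterminals are \emph{filtered}. A
filtered nonterminal has a single rule $Z\to aYb$, with a start letter
$a$, a finish letter $b$, and an unfiltered nonterminal $Y$. The rule
may be used only if $Y$ goes on to yield a balanced word.

Give each position of $z_1\cdots z_k$ its own copy of its letter, and
let the grammar produce any copy in place of a letter. From now on the
$z_j$ are written with these copies. Form the product of the grammar
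with a finite automaton for $R=z_1^*\cdots z_k^*$. With auxiliary
nonterminals for alternatives, the grammar keeps its form. Delete the
nonterminals that are useless when filters are ignored. Now every
nonterminal yields only factors of words in $R$, even without filters.
The exponent $e_j$ is the number of occurrences of the first letter of
$z_j$. It therefore suffices to compute the Parikh image of the
language. We remove the filters in two stages.

\paragraph{Short nonterminals.}
Suppose that $a$ and $b$ in $Z\to aYb$ come from the same $z_j$. Then
a word derived from $Z$ is a factor of a power of $z_j$. Its non-empty
proper prefixes have positive excess and its non-empty proper suffixes
have negative excess, so no such prefix is also a suffix. A word of
period $|z_j|$ with this property has length at most $|z_j|$.
Membership is decidable by saturation as in Appendix~\ref{app:ptime}.
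So we can replace the rule of $Z$ by an unfiltered finite list of
words.

\paragraph{Long nonterminals.}
Call the remaining filtered nonterminals \emph{long}. For a long
$Z\to aYb$, let $W_Z$ be the language over letters and long
nonterminals that $Y$ derives when long nonterminals are not expanded.
It is context-free. The expansion of a long nonterminal passes from
some $z_j$ to a later one. Hence a word of $W_Z$ contains fewer than
$k$ long nonterminals, separated by factors of words in $R$. We can
thus compute words $y_1,\ldots,y_h$ with
$W_Z\subseteq y_1^*\cdots y_h^*$.

Long nonterminals yield only balanced words. So the filter of $Z$
selects exactly the words of $W_Z$ that are balanced when long
nonterminals are ignored. This is a Presburger condition on the
exponents of $y_1^{e_1}\cdots y_h^{e_h}$. Indeed, a proper prefix has
the form $y_1^{e_1}\cdots y_{j-1}^{e_{j-1}}y_j^{f}y'$, where $f<e_j$
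and $y'$ is a prefix of $y_j$, and its excess is an affine function of
the exponents. The selected words therefore have a computable
semilinear Parikh image. Let $W_Z'$ be a regular language with the
same image.

As in van Leeuwen's generalization of Parikh's
theorem~\cite{vanLeeuwen74}, replace the rule of each long $Z$ by
unfiltered rules for $a\,W_Z'\,b$. By induction on the nesting of long
nonterminals in a derivation, this changes no Parikh image. The result
is an ordinary context-free grammar. \qed

\subsection{Countdown Programs (Theorem~\ref{thm:scoped})}
\label{app:scoped}

Let $w_p(n)$ be the skeleton of the call $p(n)$. We discard the
procedures that are not reachable from $m$. Since (iii) implies (iv),
it suffices to treat the following two cases.

\paragraph{No procedure is forking.}
A procedure on a cycle then has exactly one deep call site, the one
that continues the cycle. Let $P\geq1$ be a common multiple of the
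total decrements of the simple cycles. We claim that for every $p$ and
all large $n$ there are words $u_j,v_j$ such that
\begin{equation}\label{eq:tame}
  w_p(n+Pt)=v_0\,u_1^t\,v_1\cdots u_k^t\,v_k
  \qquad\text{for all }t\geq0\enspace.
\end{equation}
If $p$ is not deep, then $w_p(n)$ is constant for large $n$. If $p$
lies on a cycle, then all calls that leave the cycle have such
constant skeletons. So there are words $u,u'$ with
$w_p(n+P)=u\,w_p(n)\,u'$ for all large $n$. The other procedures form
an acyclic part of the call graph, and for them the claim follows by
induction and concatenation.

Equation~\eqref{eq:tame} gives (ii). It also shows that the skeletons
of $\Trees(m)$ consist of finitely many words and $P$ families of the
form~\eqref{eq:tame}. By Lemma~\ref{lem:bounded}, the statement that a
family satisfies a scoped contract is a computable Presburger
sentence. This gives (iii).

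\paragraph{Some procedure is forking.}
We show that there are $\Omega(n^2)$ calls and that the problem in
(iv) is $\Pi^0_1$-hard. Note that $m$ is deep. Let $C$ be the largest
decrement in the program.

Prune the tree of $m(n)$ by deleting all calls of procedures that are
not deep. Such procedures call no deep ones, so this removes whole
subtrees. A deep procedure has a deep callee. Hence the leaves of the
pruned tree are its nodes with non-positive argument, and a leaf other
than the root has its argument in $(-C,0]$.

For deep $p$, let $\alpha_p$ and $\omega_p$ be the decrements of its
first and last deep call site. Let $\eta$ be the homomorphism that
maps $\st_p$ to $a^{\alpha_p}$ and $\fn_p$ to $b^{\omega_p}$ for deep
$p$, and erases all other letters. Then
\begin{equation}\label{eq:valleys}
  \eta(w_m(n))=a^{B_0}\,(b^{A_1}a^{B_1})\cdots(b^{A_h}a^{B_h})\,
  b^{A_{h+1}}
\end{equation}
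with positive exponents. The bracketed factors, which we call
\emph{valleys}, correspond one-to-one to the pairs of adjacent
siblings in the pruned tree.

Consider a valley $b^Aa^B$ whose siblings have a parent with argument
$g$. The factor $b^A$ comes from the rightmost branch of the left
sibling. Let $g'$ be the argument of this sibling, and let the branch
end in a leaf with procedure $p$ and argument $g''$. The decrements
along the branch telescope, so $A=g'-g''+\omega_p$. We have
$g-C\leq g'<g$ and $-C<g''\leq0$ and $1\leq\omega_p\leq C$. Therefore
$g-C<A<g+2C$. The leftmost branch of the right sibling gives the same
bounds for $B$, and so $|A-B|<3C$.

Fix a path in the call graph from $m$ to a forking procedure, with
total decrement $c$, and a cycle through that procedure, with total
decrement $c'$. The tree of $m(n)$ contains a call of the procedure
with argument $n-c-c't$ for every $t\geq0$ that makes this positive.
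Each of these calls has its own valley, with $A>n-c-c't-C$. Summing
over $t$, and using $|\eta(w)|\leq C|w|$, shows that there are
$\Omega(n^2)$ calls. We also obtain:
\begin{quote}
  $(\dagger)$ For all $K$ and $T$ there is an $n$ such that
  \eqref{eq:valleys} has more than $T$ valleys with $A_j\geq K$.
\end{quote}

A finite transducer maps each word~\eqref{eq:valleys} to the single
output $(b^{A_1}a^{A_1})\cdots(b^{A_h}a^{A_h})$. It deletes the first
block, and it guesses and deletes the last one. In each valley it
determines $A_j-B_j$ by counting modulo $6C$. It holds back up to $3C$
letters $a$, so that it can correct their number when the valley ends.

On such outputs we run an automaton with one integer counter, which
holds $6x$ in configuration $(q,x)$ of $M$ and starts from $(q_0,1)$.
In a valley $b^Aa^A$ it subtracts its current weight for each $b$ and
adds it for each $a$. At the beginning of the valley the weight is
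$6$. If the counter reaches zero while reading $b$, then $x$ letters
have been read, and the control knows the residue $r$ of $x$. The
automaton rejects if $\delta(q,r)$ is undefined. If
$\delta(q,r)=(q',\kappa)$, it continues in $q'$ with weight $6\kappa$.
It accepts if it reaches the end of the input.

A valley with $A<x$ leaves the configuration unchanged. A valley with
$A\geq x$ causes rejection or ends with the counter at
$-6\kappa(A-x)+6\kappa A=6\kappa x$, which is a step of $M$. If $M$
diverges, all outputs of the transducer are thus accepted. If $M$
halts after $T$ steps with counter values at most $K$, then the output
for the $n$ given by $(\dagger)$ is rejected.

A pushdown store can hold the integer counter, so the accepted
language is context-free. Context-free languages are effectively
closed under preimages of finite transducers and homomorphisms. We
have thus computed from $M$ a grammar, that is, an anonymous
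conjunction-free contract, that $m$ satisfies iff $M$ diverges. \qed

\end{document}
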